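# Simulating the TA: Dominant-Strategy Peer Grading with Bounded Expected Workload under Blind Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spot checks by a teaching assistant (TA) can make careful, honest peer grading a dominant strategy, but existing mechanisms with this guarantee have the TA regrade a constant fraction of all submissions. We show that this is unnecessary when students are assigned to submissions randomly and blindly, their observations are independent given the true grade, and they may be rewarded without being checked. For any finite grading scale, we construct a prior-free procedure that gives each student a reference grade distributed *exactly* as a slightly blurred TA grade, whatever the other students do. Each student grades one submission. The expected total number of checks is bounded independently of class size whenever the class's average noise matrix is nonsingular and a student's co-graders are more informative than the blurred TA, both with a fixed margin. In the homogeneous binary model of Zarkoob, Fu and Leyton-Brown, this reduces the workload from linear to constant whenever their mechanism is strictly feasible. For known, homogeneous, nondegenerate models with a fixed incentive margin, we show that the optimal total workload is exponentially small in the class size, unless the grades have a symmetry, in which case it is constant. Finally, when students can coordinate on arbitrary features of submissions, exact dominance can require linear workload, but approximate dominance needs only constant workload if the TA can supply two independent readings.

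## 1 Introduction

An instructor adopts peer grading in the hope that staff effort will stop growing with enrollment. Grading is costly for students, however, and they need a reason to do it well. Peer prediction supplies one by scoring students against each other (Miller et al., 2005; Dasgupta and Ghosh, 2013). Its guarantees depend on what the peers do: a student whose co-graders are guessing gains nothing by working.

Several lines of work strengthen these guarantees while using little or no ground truth. The hierarchy of de Alfaro et al. (2016) needs only constant supervision, but its guarantee is an equilibrium one. Surrogate scoring rules (Liu et al., 2018) correct for the peers' estimated errors, assuming that each agent uses one strategy across many tasks. Goel and Faltings (2019) give gold tasks to a constant number of workers, and fall back on more gold tasks if the crowd is uninformative. Their analysis also assumes uniform strategies, and lets the number of tasks per worker tend to infinity. Kong (2020) needs only a few tasks per agent, but cannot reward effort against uninformative peers, and dominance fails when peers choose their reports jointly across tasks (Frongillo, 2026).

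Unqualified dominant strategies have been obtained by spot checking. Gao et al. (2016) compare each report with a TA's grade with fixed probability. Zarkoob et al. (2019) let the probability depend on the reports, and find the optimal mechanism for one submission with two possible grades. For a whole class they run one copy per submission, so the workload is linear. They leave open the cases of more grades and of an unknown prior.

We ask whether linear workload is the price of dominant strategies. A mechanism that looks at the whole class could score students against their peers while the class appears reliable, and call on the TA otherwise. Two difficulties arise in making this equivalent to spot checking. First, a bounded number of checks leaves constant uncertainty about the peers, and this uncertainty passes into the rewards. Second, every student may follow a different strategy and is observed only once, so no individual can be calibrated.

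This paper (1) constructs a prior-free procedure that simulates a slightly blurred TA exactly, at every strategy profile, and has bounded expected workload when the co-graders are sufficiently informative in the sense of Blackwell; (2) shows, for full-support noise, that simulation has linear cost when they are not; (3) derives dominant-strategy mechanisms with bounded workload, including ones for many grades and for classes of unknown priors; and (4) determines the order of the optimal workload in known, homogeneous, nondegenerate models with a fixed incentive margin. The last result says that, in the absence of symmetry, the *total* expected TA work tends to zero as the class grows. To our knowledge, these are the first mechanisms with bounded rewards and sublinear workload that make costly effort exactly dominant for students who each perform a single task.

We depart from Zarkoob et al. in two ways: submissions are pooled and assigned blindly, and students can be rewarded without being checked. Both changes are needed (Sections 2.1 and 5). As in their work, workload is measured when students are truthful, and the TA may have to grade everything if the class shirks. Our results are asymptotic, and we do not estimate the constants.

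Our techniques draw on two further strands of work. The stopping rule is a Bernoulli factory (Keane and O'Brien, 1994). It uses the nested approximations of Nacu and Peres (2005), in the martingale form of Łatuszyński et al. (2011). That smoothness speeds up such factories is due to Holtz et al. (2011), and Dughmi et al. (2017) introduced them to mechanism design. We also borrow noise inversion from Liu et al. (2018) and unbiased estimation of determinants from Kong (2020). What we add is a factory that stays exact on a finite, heterogeneous and possibly uninformative population, while almost never resorting to a full audit.

Section 2 gives the model and Section 3 the simulation theorem and its converse. Section 4 derives mechanisms and compares their workloads. Section 5 treats side information, and Section 6 concludes.

## 2 Model

There are $M$ submissions, each with $n\ge2$ seats for graders. The $N=nM$ students are assigned to seats by a uniformly random bijection, which they do not see. Grades lie in a finite set $Q=\{1,\dots,m\}$ with $m\ge2$. Each submission has a quality $q\in Q$, drawn independently from a prior $\pi$. If asked, the TA gives it a grade $t$ drawn from row $q$ of a stochastic matrix $T$. Throughout, stochastic means row-stochastic, $D=\operatorname{diag}(\pi)$, and $U$ denotes a matrix or vector whose entries all equal $1/m$.

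**Strategy space.** A student may acquire information about her submission's quality in any way, at any cost, and then reports a grade $r_i\in Q$. Let $o_i$ denote everything that student $i$ observes and does, including her report. We assume that, given the seating and the qualities, all the $o_i$ and all TA grades are independent. We also assume that assignment is *blind*: the conditional law of $o_i$ depends only on $i$'s strategy and her submission's quality.

A strategy thus induces a stochastic matrix $A_i(q,r)=\Pr[r_i=r\mid q]$. These matrices are arbitrary and may all differ. We write $\bar A=\frac1N\sum_iA_i$.

In the *basic model*, each student either pays $c>0$ for a signal $s_i\sim T(q,\cdot)$ and reports a function of it, or reports a grade without effort. She is *truthful* if she pays and reports $s_i$. For $m=2$ this is the homogeneous model of Zarkoob et al. We write $P$ for the law of the $n$ signals on a submission and $P_{\min}$ for its smallest entry. One signal has law $(P_s)_{s\in Q}$, and two signals have joint law $J=T^\top DT$.

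### 2.1 Spot-checking Mechanisms

**Definition 1 (Mechanism and workload).** A *mechanism* sees the seating and the reports, adaptively asks the TA to check some submissions, and gives each student a reward in $[0,R]$. Its *workload* at a strategy profile is the expected total number of checks. If no profile is named, the truthful one is meant.

**Definition 2 (DSIC).** A mechanism is *dominant strategy incentive compatible* (DSIC) if truthfulness maximizes each student's expected reward minus cost, whatever strategies the others use. In the basic model, it has *margin* $\Delta$ if truthfulness always beats every other pure strategy by at least $\Delta$.

If students on unchecked submissions had to receive nothing, covering the cost $c$ would already force a workload of $cM/R$. Definition 1 therefore omits that restriction.

### 2.2 Simulators

Fix an $m\times m$ stochastic matrix $K$ with positive entries, which blurs the TA's grade. The main example is $K_\delta=(1-\delta)I+\delta U$ for small $\delta>0$.

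**Definition 3 (Simulator).** A *$K$-simulator* sees the seating and the reports, adaptively checks submissions, and outputs a reference grade $y_i\in Q$ for each student. For every $\pi$, every $T$, every strategy profile and every student $i$, it must satisfy
$$\Pr[y_i=y\mid q,o_i]=(TK)(q,y),$$
where $q$ is the quality of $i$'s submission.

A student scored against $y_i$ faces the same decision problem as one scored against the blurred TA. Checking every submission gives a simulator with workload $M$.

To say when one can do better, let $A^\otimes(q,u)=\prod_{j=1}^{n-1}A(q,u_j)$ for $u\in Q^{n-1}$. This is the law of the co-graders' reports when they all use $A$.

**Definition 4 (Sufficiency).** Given $\pi$, $T$ and $K$, a profile is *$\gamma$-sufficient* if $\det(\bar A^\top D\bar A)\ge\gamma$ and
$$\bar A^\otimes G=TK$$
for some stochastic matrix $G$ whose entries are all at least $\gamma$.

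Without the margins, the displayed condition says that the co-graders' reports dominate the blurred TA in the order of Blackwell (1953).

Let $S(u,r)=\mathbf 1[u_1=r]$, so that $A^\otimes S=A$. In the basic model, taking $G=SK_\delta$ shows that
$$\text{the truthful profile is $\gamma$-sufficient for $K_\delta$ whenever } \gamma\le\min\{\delta/m,\ \det J\}. \tag{1}$$
In particular, two graders per submission suffice.

## 3 Simulating the TA

### 3.1 Simulation with Bounded Workload

**Theorem 1.** *Fix $m,n\ge2$, a stochastic matrix $K$ with positive entries, and $\gamma>0$. There is a constant $W=W(m,n,K,\gamma)$ such that, for every $M$, some $K$-simulator has workload at most $W$ at every $\gamma$-sufficient profile, for all $\pi$ and $T$.*

The simulator is not told $\pi$, $T$ or the students' matrices. It is exact whether or not the profile is sufficient, so a wrong choice of $\gamma$ affects only the workload.

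Call $X=(r_1,\dots,r_n,t)\in\mathcal X=Q^{n+1}$ the *record* of a submission. It lists the reports in seat order, followed by the grade the TA would give. Reading a record costs one check. Let $p_A$ be the law of a record when all graders use $A$.

**Lemma 1.** *At any profile, the empirical distribution $\hat p_k$ of the records of $k$ fixed submissions satisfies*
$$\Pr\big[\|\hat p_k-p_{\bar A}\|_\infty>\eta+n^2/N\big]\le2|\mathcal X|\,e^{-\eta^2k/(8(n+1))}.$$

*Proof.* Drawing $n$ graders with replacement gives a record with law $p_{\bar A}$. Drawing them without replacement changes the law by at most $n^2/N$ in total variation.

Now reveal the occupants of the $nk$ seats one at a time, and then the $k$ records. Transposing two students affects at most two submissions, and the records are independent given the seating. The Doob martingale of each coordinate of $\hat p_k$ therefore has increments at most $2/k$. Apply Azuma's inequality and a union bound. ∎

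The proof of Theorem 1 has five steps. Step 1 finds a translation from peer reports to reference grades that would work if the law of a record were known. Step 2 samples this translation from few records, up to an error of order $1/M$. Step 3 cancels the error using a rare full audit. Steps 4 and 5 verify exactness and bound the workload.

*Proof of Theorem 1.* All constants depend only on $m,n,K,\gamma$. We may assume that $M$ exceeds a large constant, since otherwise we check everything. Split the submissions into two halves, of sizes $\lfloor M/2\rfloor$ and $\lceil M/2\rceil$. We describe how to serve the students in one half, using the other half for *calibration*. The procedure is then repeated with the roles exchanged.

Let $\beta$ be the smaller of $\gamma$ and the least entry of $K$. Write $K=\beta U+(1-\beta)K'$, where $K'$ is stochastic. If $G$ is as in Definition 4, then $G'=(G-\beta U)/(1-\beta)$ is stochastic, has entries at least $\gamma/2$, and satisfies $\bar A^\otimes G'=TK'$.

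**Step 1: a smooth translation.** For $p\in\mathbb R^{\mathcal X}$, let $B(p)$, $H(p)$ and $F(p)$ be its marginals on $(r_1,r_2)$, on $(r_1,t)$ and on $(r_1,(r_2,\dots,r_n))$. We view them as matrices with rows indexed by $r_1$. Put $d(p)=\det B(p)$. For a stochastic matrix $G$ from $Q^{n-1}$ to $Q$, define
$$Z_G(p)=d(p)\,G+S\operatorname{adj}(B(p))\big(H(p)K'-F(p)G\big).$$
Its entries are homogeneous polynomials of degree $m$. Each of its rows sums to $d(p)$, because $H(p)K'$ and $F(p)G$ have the same row sums.

We claim that for all stochastic $A$ and $G$,
$$A^\otimes Z_G(p_A)=d(p_A)\,TK'. \tag{2}$$
Let $\Lambda=A^\top D$. At $p_A$ we have $B=\Lambda A$, $H=\Lambda T$ and $F=\Lambda A^\otimes$. Moreover,
$$A\operatorname{adj}(\Lambda A)\Lambda=A\operatorname{adj}(A)\operatorname{adj}(\Lambda)\Lambda=d\,I.$$
Hence $A^\otimes Z_G=dA^\otimes G+d(TK'-A^\otimes G)$, which is (2). No invertibility was needed.

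Let $\mathcal G$ be the set of probability vectors $p$ such that $d(p)\ge\gamma$ and $F(p)G=H(p)K'$ for some stochastic $G$ with entries at least $\gamma/2$. This set is compact, and it contains $p_{\bar A}$ at every $\gamma$-sufficient profile. For such $p$ and $G$ we have $Z_G(p)=d(p)G$. So the open sets
$$O_G=\{p\in\mathbb R^{\mathcal X}:\text{all entries of }Z_G(p)\text{ are positive}\}$$
cover $\mathcal G$. Take a finite subcover $(O_h)$, with corresponding matrices $Z_h$. On $O_h$ we have $d>0$, and $Z_h/d$ is stochastic.

Choose smooth functions $\chi_h:\mathbb R^{\mathcal X}\to[0,1]$, compactly supported in $O_h$, so that every point of some open neighborhood $\mathcal N$ of $\mathcal G$ has $\chi_h=1$ for some $h$. Define
$$\psi_h=\big(1-(1-\chi_h)^4\big)\prod_{h'<h}(1-\chi_{h'})^4,\qquad \lambda=\sum_h\psi_h,\qquad V=\sum_h\frac{\psi_h}{d}Z_h,$$
where terms containing $\psi_h$ are zero outside $O_h$. The rows of $V$ sum to $\lambda$, and $1-\lambda=\prod_h(1-\chi_h)^4$.

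For each map $g:Q^{n-1}\to Q$, let $[g]$ be its zero-one matrix, and let $\nu$ be the number of such maps. Put
$$f_g=\frac\beta\nu+(1-\beta)\sum_h\psi_h\prod_{u}\frac{Z_h(u,g(u))}{d}.$$
Each $f_g$ is smooth, has bounded derivatives of each order, and is at least $\beta/\nu$. With $z=(1-\beta)(1-\lambda)$, we have
$$\sum_gf_g[g]=\beta U+(1-\beta)V,\qquad \sum_gf_g=1-z. \tag{3}$$
The function $z$ vanishes on $\mathcal N$. It is the fourth power of a bounded function with bounded derivatives, so $\|\nabla^2z\|=O(\sqrt z)$.

**Step 2: sampling a translation.** For a probability vector $p$, let $\xi=e_X-p$, where $X\sim p$ and $e_X$ is a unit vector. Set $\mathcal Lf(p)=\frac12\mathbb E[\xi^\top\nabla^2f(p)\,\xi]$. For a large constant $C_1$, define
$$\ell_{g,k}=f_g-\frac{\mathcal Lf_g}{k}-\frac{C_1}{k^2}.$$

Let $\hat p_k$ be the empirical distribution of the first $k$ calibration records. These records are exchangeable at every profile. Conditioning on $\hat p_k$ thus leaves the first $k$ records in uniformly random order. In particular, the conditional expectations used below can be computed without knowing the model.

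Given $\hat p_{2k}=p$, the vector $\hat p_k-p$ is symmetric about zero, as one sees by exchanging the two blocks of $k$ records. By the standard formulas for sampling without replacement, it has covariance $\mathbb E[\xi\xi^\top]/(2k-1)$ and fourth moments $O(k^{-2})$. Taylor's theorem gives, uniformly in $p$,
$$\mathbb E\Big[f_g(\hat p_k)-\frac{\mathcal Lf_g(\hat p_k)}k\ \Big|\ \hat p_{2k}=p\Big]=f_g(p)+\Big(\frac1{2k-1}-\frac1k\Big)\mathcal Lf_g(p)+O(k^{-2}).$$
The right side is $f_g(p)-\mathcal Lf_g(p)/(2k)+O(k^{-2})$. For large enough $C_1$ it follows that
$$\ell^-_{g,2k}(p):=\mathbb E[\ell_{g,k}(\hat p_k)\mid\hat p_{2k}=p]\ \le\ \ell_{g,2k}(p). \tag{4}$$
Since $|\mathcal Lz|=O(\sqrt z)$, completing the square gives $z-\mathcal Lz/k\ge-O(k^{-2})$. Enlarging $C_1$ if necessary, we obtain
$$1-\sum_g\ell_{g,k}=z-\frac{\mathcal Lz}k+\frac{\nu C_1}{k^2}>0. \tag{5}$$

Choose a constant power of two $k_0$ such that all $\ell_{g,k}$ are nonnegative on probability vectors for $k\ge k_0$, and redefine $\ell^-_{g,k_0}=0$. Let $k_*$ be the largest power of two not exceeding $\lfloor M/2\rfloor$.

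The sampler runs in stages $k=k_0,2k_0,\dots,k_*$. At stage $k$, if it has not yet stopped, it reads the first $k$ calibration records and stops with output $g$ with probability
$$\frac{\ell_{g,k}(\hat p_k)-\ell^-_{g,k}(\hat p_k)}{1-\sum_{g'}\ell^-_{g',k}(\hat p_k)}.$$
By (4) and (5), these numbers are nonnegative and sum to less than one. For any exchangeable sequence of records,
$$\Pr[\text{the sampler has output $g$ by stage }k\mid\hat p_k]=\ell_{g,k}(\hat p_k). \tag{6}$$
This is immediate for $k=k_0$. For larger $k$, the first $k/2$ records remain in uniformly random order given both $\hat p_{k/2}$ and $\hat p_k$. By induction, the probability of having output $g$ before stage $k$, given $\hat p_k$, is $\ell^-_{g,k}$. Stage $k$ then adds $\ell_{g,k}-\ell^-_{g,k}$.

**Step 3: cancelling the error.** In this step and the next, $k=k_*$. Let $\hat Z_h(x_1,\dots,x_m)$ be the symmetric $m$-linear form of $Z_h$, evaluated at $e_{x_1},\dots,e_{x_m}$. Its rows have a common sum, and its expectation on $m$ independent draws from $p$ is $Z_h(p)$. Define
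$$\tilde V(p)=\mathbb E\Big[\sum_h\frac{\psi_h}{d}(\hat p_{k-m})\,\hat Z_h(X_{k-m+1},\dots,X_k)\ \Big|\ \hat p_k=p\Big],$$
and let $\tilde\lambda(p)$ be its common row sum.

We always have $\hat p_{k-m}=\hat p_k+O(1/k)$. Given $\hat p_k=p$, the last $m$ records are within total variation $m^2/k$ of independent draws from $p$. Therefore, uniformly in $p$,
$$\tilde V=V+O(1/k),\qquad\tilde\lambda=\lambda+O(1/k). \tag{7}$$
Let $L=\sum_g\ell_{g,k}[g]$. By (3) and (7), $L=\beta U+(1-\beta)\tilde V+O(1/k)$.

For $\theta\in(0,1)$, define the vector
$$Y(p;u,t)=\beta U+(1-\beta)\Big[(1-\theta)\tilde V(p)(u,\cdot)+\big(1-(1-\theta)\tilde\lambda(p)\big)K'(t,\cdot)\Big],$$
whose entries sum to one. Since $\tilde\lambda\le1+O(1/k)$, every entry of
$$Y(p;u,t)-(1-\theta)L(p)(u,\cdot) \tag{8}$$
is at least $\theta\beta/m-C_2/k$, for a constant $C_2>0$ independent of $\theta$. Fix $\theta=mC_2/(\beta k)$. Then $\theta=O(1/M)$ and (8) is nonnegative.

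We can now state the simulator. For a student $i$ being served, let $u$ list her co-graders' reports in seat order, and let $t$ be the TA's grade of her submission.

1. With probability $1-\theta$, run the sampler. If it outputs a map $g$, give each student being served the reference grade $y_i=g(u)$.
2. If the sampler was not run, or gave no output, check all submissions. Draw each $y_i$ from the vector (8) at $p=\hat p_k$, normalized to sum to one.

**Step 4: exactness.** Condition on everything about $i$'s submission, including its graders and what they observe. The calibration records remain exchangeable. By (6), given also $\hat p_k$, the first branch contributes $(1-\theta)L(\hat p_k)(u,\cdot)$ to the law of $y_i$. The second branch has probability $1-(1-\theta)\sum_g\ell_{g,k}(\hat p_k)$, which is the total mass of (8). Thus
$$\text{the conditional law of $y_i$ is } Y(\hat p_k;u,t). \tag{9}$$

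Suppose first that all students other than $i$ use the same matrix $A$. The calibration records are then independent draws from $p_A$, and are independent of $i$'s submission. Hence
$$\mathbb E\tilde V(\hat p_k)=\sum_h\mathbb E\Big[\frac{\psi_h}d(\hat p_{k-m})\Big]Z_h(p_A),$$
and (2) gives $A^\otimes\,\mathbb E\tilde V=(\mathbb E\tilde\lambda)\,TK'$. Given $q$ and $o_i$, the reports $u$ have law $A^\otimes(q,\cdot)$ and $t$ has law $T(q,\cdot)$. When we average (9), the terms in $\mathbb E\tilde\lambda$ cancel. What remains is row $q$ of
$$\beta U+(1-\beta)TK'=TK.$$

For a general profile, fix $i$'s seat and the values $q$ and $y$, and consider
$$\Phi\big((A_j)_{j\ne i}\big)=\Pr[y_i=y\mid q,o_i]-(TK)(q,y).$$
This does not depend on $o_i$, because $i$'s report is not used to produce $y_i$. It is affine in each $A_j$, because each student reports once. It is symmetric, because the seating is uniform. We have just shown that it vanishes when all its arguments are equal.

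Set every argument to $\sum_ja_jA_j$, where $a$ is a probability vector. Expanding gives a homogeneous polynomial of degree $N-1$ in $a$. It vanishes on the simplex, and hence identically. Its coefficient of $\prod_ja_j$ is $(N-1)!\,\Phi((A_j)_{j\ne i})$. So $\Phi=0$ at every profile.

**Step 5: workload.** At a $\gamma$-sufficient profile, $p_{\bar A}\in\mathcal G$. The compact set $\mathcal G$ is at positive distance from the complement of $\mathcal N$. On $\mathcal N$, the quantity (5) equals $\nu C_1/k^2$. By (6) and Lemma 1,
$$\Pr[\text{no output by stage }k]\le\Pr[\hat p_k\notin\mathcal N]+\nu C_1/k^2=O(k^{-2}).$$
Moving from stage $k$ to stage $2k$ costs $k$ checks, and the second branch costs at most $M$. The expected number of checks is therefore at most
$$k_0+\sum_{k=k_0,2k_0,\dots}k\cdot O(k^{-2})+M\big(\theta+O(k_*^{-2})\big)=O(1).$$
Serving the other half at most doubles this bound. ∎

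*Remark.* Exactness survives when students correlate their strategies through randomness independent of the seating and the submissions, since we can condition on that randomness. For the same reason, a student may grade one submission in each of several independently seated pools, and choose her efforts and reports jointly across them. No assumption of uniform strategies is needed.

### 3.2 Necessity of Blackwell Dominance

**Theorem 2.** *Suppose that all students use $A$, that $\pi$ and $A$ have positive entries, and that no stochastic $G$ satisfies $A^\otimes G=TK$. Then every $K$-simulator has workload $\Omega(M)$ at this profile.*

*Proof.* By compactness,
$$\eta=\min_G\sum_q\pi(q)A(q,1)\,\big\|(A^\otimes G-TK)(q,\cdot)\big\|_{\mathrm{TV}}>0.$$
Fix $i$ and condition on $r_i=1$. Run the simulator with the TA's answer on $i$'s submission replaced by a constant. Its output for $i$ now depends on $q$ only through the co-graders' reports, so it has law $(A^\otimes G)(q,\cdot)$ for some stochastic $G$.

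This output equals the real one unless $i$'s submission is checked, and the real one has law $(TK)(q,\cdot)$. So her submission is checked with unconditional probability at least $\eta$. Summing over students and dividing by $n$ gives workload at least $\eta M$. ∎

Weak students can still replace an accurate TA if enough of them grade each submission. Fix a positive $\pi$ and a nonsingular $\bar A$. The rows of $\bar A$ are distinct, so as $n\to\infty$ there are decoders $G_1$ with $E=\bar A^\otimes G_1\to I$. For large $n$, the matrix $G=G_1E^{-1}TK$ is stochastic and positive. The profile is then $\gamma$-sufficient for some $\gamma>0$, even if the TA never errs.

## 4 Comparing Mechanisms

### 4.1 Comparison with Personal Spot Checking

A *personal rule* pays student $i$ an expected reward $w(r_i,t)$ that depends only on her report and the TA's grade. The optimal mechanism of Zarkoob et al. is of this form. The blur in Theorem 1 can be undone in the rewards, so any personal rule that stays below the cap $R$ can be reproduced.

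**Corollary 1.** *Let $w$ take values in $[0,xR]$, where $0<x<1$. Fix $0<\delta\le\frac{1-x}{1+x}$ and $\gamma>0$, and put $\mu=\frac{\delta xR}{1-\delta}$. There is a mechanism with rewards in $\{0,R\}$, not depending on $\pi$ or $T$, such that at every profile*
$$\mathbb E[\text{reward of }i\mid q,o_i]=\mu+\mathbb E[w(r_i,t)\mid q,o_i].$$
*It is DSIC whenever $w$ is, and its workload is $O(1)$ at every profile that is $\gamma$-sufficient for $K_\delta$.*

*Proof.* Let $\bar w(r)=\frac1m\sum_tw(r,t)$ and
$$w'(r,y)=\mu+\frac{w(r,y)-\delta\bar w(r)}{1-\delta}.$$
Then $0\le w'\le xR\frac{1+\delta}{1-\delta}\le R$ and $\sum_yK_\delta(t,y)w'(r,y)=\mu+w(r,t)$. Run the $K_\delta$-simulator of Theorem 1, and pay $R$ with probability $w'(r_i,y_i)/R$. ∎

The equality is exact, so the incentive constraints of $w$ need no slack. The corollary therefore also applies to continuous effort levels and private costs.

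For $m=2$, name the grades $a$ and $b$ so that $P_a\ge P_b$, and let $P_{s|s}=J(s,s)/P_s$. Zarkoob et al. (2019, Theorem 2) show that a DSIC mechanism in their class exists exactly when $P_{a|a}-P_a\ge c/R$. Their optimum checks a report $r$ with probability $x_r$ and pays $R$ for agreement, where
$$x_a=\frac{c/R}{P_{b|b}-P_b}\ \le\ x_b=\frac{c/R}{P_{a|a}-P_a}.$$
On $M$ submissions its workload is at least $x_aM$.

**Corollary 2.** *In the binary basic model with $P_{a|a}-P_a>c/R$, there is a DSIC mechanism with rewards in $\{0,R\}$ and workload $O(1)$.*

*Proof.* Apply Corollary 1 to $w(r,t)=Rx_r\mathbf 1[r=t]$, with $x=x_b<1$. Since $\det J=P_a(P_{a|a}-P_a)>0$, statement (1) applies. ∎

We next remove both the restriction to two grades and the knowledge of the prior, using the agreement rule of Dasgupta and Ghosh (2013). Let $\Gamma(s,r)=J(s,r)-P_sP_r$.

**Corollary 3.** *Fix $m$, $n$, $\gamma>0$ and $\kappa>2c/R$. A single mechanism is DSIC in every basic model that satisfies $\operatorname{tr}\Gamma\ge\kappa$ and $\Gamma(s,s)\ge\Gamma(s,r)$ for all $s,r$. Its workload is $O(1)$, uniformly over those models with $\det J\ge\gamma$.*

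*Proof.* Check one additional submission in each half. For student $i$, let $t'$ be the resulting grade from the other half, which is independent of $(q,o_i)$. Use the rewards of Corollary 1 with $x=2c/(R\kappa)$ and
$$w(r,t)=\tfrac{xR}2\big(1+\mathbf 1[r=t]-\mathbf 1[r=t']\big).$$
The resulting $w'$ is a function of $(r_i,y_i)$ plus a function of $(r_i,t')$, so dependence between $y_i$ and $t'$ does not affect its mean.

Up to a common constant, working and reporting $\rho(s)$ earns $\frac{xR}2\sum_s\Gamma(s,\rho(s))$, and not working earns zero. The former is maximized by the identity, where it is at least $c$. The workload bound follows from (1), running the simulator with parameter $\min\{\gamma,\delta/m\}$. ∎

### 4.2 The Optimal DSIC Workload in a Known Model

If the designer knows the model, the reports themselves can certify that the class is nearly truthful. The only obstruction is a relabeling of grades that leaves the reports' law unchanged. Call a basic model *symmetric* if some permutation $\tau\ne\mathrm{id}$ of $Q$, applied to all $n$ signals, preserves $P$.

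**Theorem 3.** *Fix a basic model in which $\pi$ and $T$ have positive entries and $T$ is nonsingular. Suppose that some personal rule $w$ with values in $[0,R]$ has margin $\Delta_0>0$, and fix $0<\Delta<\Delta_0$. Let $W^*(M)$ be the infimum of the workloads of all mechanisms with margin $\Delta$. As $M\to\infty$,*
$$W^*(M)=\begin{cases}\Theta(1)&\text{if the model is symmetric,}\\ e^{-\Theta(M)}&\text{otherwise.}\end{cases}$$

For a binary model with positive entries and $P_{a|a}-P_a>c/R$, slightly scaling up the rule in Corollary 2 supplies $w$. If also $P_a>P_b$, the model is not symmetric, and the total workload is exponentially small.

We first show why some checks are unavoidable.

**Lemma 2.** *Consider a DSIC mechanism in the basic model. If student $i$ is truthful and her co-graders always report $1$, her submission is checked with probability at least $c/R$.*

*Proof.* She could instead report a fresh draw from $(P_s)$ at no cost. The seating, the reports and the TA's grades on other submissions have the same joint law under both strategies. So the two runs can be coupled to agree unless her submission is checked. Her gain in reward from effort, which must be at least $c$, is at most $R$ times the probability of that event. ∎

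*Proof of Theorem 3.* Let $\delta=(\Delta_0-\Delta)/(2R)$. For the upper bounds, it suffices that each of a student's strategies always earns within $\delta R$ of what it earns under $w$.

**Step 1: upper bound without symmetry.** A strategy induces a stochastic matrix $\sigma$ from signals to reports, where a student who does not work ignores an unobserved signal. Let $P_\sigma$ be the law of a submission's reports when all its graders use $\sigma$.

If $P_\sigma=P$, then $\sigma^\top J\sigma=J$, so $|\det\sigma|=1$. By Hadamard's inequality every row of $\sigma$ has Euclidean norm one, so $\sigma$ is a permutation matrix. As the model is not symmetric, $\sigma=I$. By compactness there is $\eta>0$ such that
$$\max_s\,(1-\sigma(s,s))\ge\delta\quad\Longrightarrow\quad\|P_\sigma-P\|_\infty\ge3\eta.$$

Say that a half of the submissions *passes* if the empirical distribution of its report vectors is within $\eta$ of $P$ in the maximum norm. If the half not containing $i$ passes, pay her $w(r_i,u_1)$, where $u_1$ is her first co-grader's report. Otherwise check her submission and pay $w(r_i,t)$. By Lemma 1, the workload is $Me^{-\Omega(M)}=e^{-\Omega(M)}$.

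To verify the incentives, let $\sigma$ be the average matrix of the students other than $i$. Then $\bar A=T\sigma+O(1/N)$, whatever $i$ does. If $\max_s(1-\sigma(s,s))\ge\delta$, Lemma 1 shows that for large $M$ the probability that either half passes is at most $\delta$. So she is paid $w(r_i,t)$ except with probability at most $\delta$.

Otherwise, her first co-grader's report differs from that co-grader's signal with probability at most $\delta$. Replace the report by the signal. Given the seating, the other half's data, $q$ and $o_i$, both this signal and $t$ have law $T(q,\cdot)$. After the replacement her expected reward is therefore exactly that under $w$. In both cases the error is at most $\delta R$.

**Step 2: a lower bound for every model.** Whether the mechanism makes any check depends only on the seating, the reports and its own coins. By Lemma 2, it makes one with probability at least $c/R$ when $i$ is truthful and all others report $1$. Under truthful play, every list of reports has probability at least $P_{\min}^M$ given the seating. Hence $W^*(M)\ge(c/R)P_{\min}^M$.

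**Step 3: upper bound with symmetry.** Run the $K_\delta$-simulator and pay $w(r_i,y_i)$. Expected rewards differ from those under $w$ by at most $\delta R$. The workload is $O(1)$ by Theorem 1 and (1).

**Step 4: lower bound with symmetry.** Let $\tau\ne\mathrm{id}$ preserve $P$, and let $\alpha$ be the probability of any check under truthful play. Replace all TA answers by a constant. With the others truthful, let $v_0$ and $v_1$ be $i$'s expected rewards in this modified run when she reports $s_i$ and $\tau(s_i)$, respectively.

In either case, the law of the seating and reports has density at most $1/P_{\min}$ relative to truthful play. A check thus occurs with probability at most $\alpha/P_{\min}$, and the margin condition gives
$$v_0-v_1\ge\Delta-2R\alpha/P_{\min}.$$

Now let all other students apply $\tau^{-1}$ to their signals. By symmetry, a submission's signal vector can be written as $\tau(s)$ with $s\sim P$. The others then report their coordinates of $s$. Truthfulness has $i$ report $\tau(s_i)$, and applying $\tau^{-1}$ has her report $s_i$. The margin condition now gives
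$$v_1-v_0\ge\Delta-2R\alpha/P_{\min}.$$
Adding the two inequalities yields $\alpha\ge\Delta P_{\min}/(2R)$. ∎

*Remark.* Step 4 also applies to a model without symmetry if the mechanism has margin $\Delta$ both in that model and in a relabeled copy, with the copy supplying the second inequality. Constant workload is therefore the best possible for mechanisms with a fixed margin over any class of such models that is closed under relabeling.

## 5 Side Information

Gao et al. (2016) observed that students can coordinate on features that are cheap to see, such as a submission's length. Yu and Zhang (2026) obtain equilibrium guarantees when the designer can sample the cheap signals. We now allow arbitrary features, unknown to the mechanism.

Replace each quality $q$ by a *state* $\omega$, drawn independently from an arbitrary distribution. The state may be the submission's entire text. The assumptions of Section 2 are now made given the states, so $A_i(\omega)$ and $T(\omega)$ are probability row vectors on $Q$. In Definition 4, we read $\bar A^\top D\bar A$ as $\mathbb E_\omega[\bar A(\omega)^\top\bar A(\omega)]$. Exact dominance can then be expensive.

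**Theorem 4.** *Take a basic model with $P_{\min}>0$. Give each submission an independent uniform tag in $[0,1]$, which its graders see for free and the mechanism does not see. Every DSIC mechanism has workload at least $MP_{\min}\,c/R$.*

*Proof.* Fix $i$ and $\zeta>0$. Let the others report $1$ on tags below $\zeta$ and be truthful otherwise. Condition on $i$'s tag being below $\zeta$. She can deviate on this event alone, so the proof of Lemma 2 shows that her submission is checked with conditional probability at least $c/R$.

Making the reports on all other submissions truthful changes this probability by at most $M\zeta$. Whether her submission is checked does not depend on its own TA grade, and its report vector has density at most $1/P_{\min}$ relative to $P$. Under truthful play it is therefore checked with probability at least $P_{\min}(c/R-M\zeta)$. Let $\zeta\to0$, sum over students and divide by $n$. ∎

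Any fixed tolerance restores a bounded workload, provided that the TA can give two readings $t,t'$ that are independent given $\omega$. Each reading counts as a check.

**Theorem 5.** *Let $n=2$, allow two TA readings, and fix $m$, a positive stochastic $K$, and $\gamma,\varepsilon>0$. For every $M$ there is a procedure that is a $K$-simulator in the model of Section 2 and has the following properties for every state distribution and every $T$.*

1. *At every profile, each student satisfies $\mathbb E\,\big\|\Pr[y_i=\cdot\mid\omega,o_i]-T(\omega)K\big\|_{\mathrm{TV}}\le\varepsilon$.*
2. *At every $\gamma$-sufficient profile, the workload is at most a constant depending only on $m,K,\gamma,\varepsilon$.*

Suppose that a personal rule as in Corollary 1 is DSIC against the real TA. With the rewards of that corollary, no student can then gain more than $2\varepsilon R$ in expectation by deviating, whatever features the others use.

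*Proof.* Add $t'$ to each record, and define
$$\mathcal E(p,G)=\sum_{r_1,r_2,t,t'}p(r_1,r_2,t,t')\,\big\langle G(r_1,\cdot)-K'(t,\cdot),\ G(r_2,\cdot)-K'(t',\cdot)\big\rangle .$$
Conditional independence gives $\mathcal E(p_A,G)=\mathbb E_\omega\|A(\omega)G-T(\omega)K'\|_2^2$.

Make two changes to Step 1 of the proof of Theorem 1. In the definition of $\mathcal G$, also require $\mathcal E(p,G)=0$. In the definition of $O_G$, also require $\mathcal E(p,Z_G(p)/d(p))<\varepsilon^2/m$.

The set $\mathcal G$ is still compact and covered by the open sets $O_G$. It still contains $p_{\bar A}$ at every $\gamma$-sufficient profile. The rest of that proof is unchanged, giving exactness in the model of Section 2. Lemma 1, statement (9) and Step 5 hold for general states, which proves property 2.

For property 1, write $p=p_{\bar A}$. The calibration records are independent of $i$'s state $\omega$, and $\mathbb E\|\hat p_{k_*}-p\|_\infty\to0$ as $M\to\infty$ by Lemma 1. Her co-grader's report has law $\bar A(\omega)+O(1/N)$. Since $V$ and $\lambda$ are Lipschitz, (7) and (9) give
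$$\Pr[y_i=\cdot\mid\omega,o_i]-T(\omega)K=(1-\beta)\sum_h\psi_h(p)\Big(\bar A(\omega)\frac{Z_h(p)}{d(p)}-T(\omega)K'\Big)+o(1),$$
uniformly over states, models and profiles.

Whenever $\psi_h(p)>0$, the vector in parentheses has mean squared Euclidean norm below $\varepsilon^2/m$. Its mean total variation norm is thus at most $\varepsilon/2$. As $\sum_h\psi_h\le1$, property 1 holds for all $M$ above a constant. For smaller $M$ we check everything. ∎

## 6 Conclusion

Under blind assignment and conditionally independent observations, the incentives created by spot checking do not require a number of checks that grows with the class. Sufficiently informative peers can reproduce a blurred TA at bounded expected cost, and the reproduction stays exact when they misbehave. In known, homogeneous, nondegenerate models without symmetry, strict incentives can be provided at exponentially small total cost.

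The main open problem is quantitative. Our constant comes from a compactness argument and may be large, so an efficient simulator with good dependence on $m$, $\gamma$ and $\delta$ is needed before classroom use. Theorems 1 and 2 also leave open the boundary case in which the co-graders dominate the blurred TA without a margin.
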